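\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{\textbf{Cycles without commitment: a stationary saving problem whose
differentiable equilibria are all non-stationary}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies continuously differentiable subgame perfect equilibria, in
the sense of Ekeland and Lazrak, of the infinite-horizon saving problem with a
constant interest rate $r$ and constant relative risk aversion $\gamma\geq1$.
The discount function $h$ is an integrable, non-degenerate mixture of
exponentials satisfying mild moment conditions. Every stationary linear
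equilibrium is shown to be a limit of globally defined analytic equilibria in
which the propensity to consume cycles and, from a given initial wealth, every
decision-maker is strictly better off. If $h$ has a power tail and $\gamma>1$,
fluctuations are unavoidable for $0<r<r^{\ast}=1/\int h$: on every path of
every equilibrium, the upper and lower limits of consumption growth differ by
at least $(r^{\ast}-r)/\gamma$. In that case, for $r$ in an interval just below
$r^{\ast}$, time-periodic equilibria exist and no stationary one does.
\end{abstract}

\section{Introduction}

This paper asks whether a stationary problem with non-constant discounting can
be solved within the class of stationary strategies. We work in the simplest
model of saving, where the decision-maker at time $t$ would like to solve:
\begin{align}
&  \max\int_{t}^{\infty}h(s-t)u(c(s))\,ds\label{obj}\\
&  \frac{dk}{ds}=rk(s)-c(s),\quad k(s)>0.\label{dyn}
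\end{align}
Here $k$ is wealth, $c$ is consumption, $r>0$ is a constant interest rate and
$h$ is the discount function. Utility is $u(c)=c^{1-\gamma}/(1-\gamma)$ with
$\gamma>1$, or $u(c)=\ln c$ if $\gamma=1$.

Unless $h$ is exponential, successive decision-makers disagree. Ekeland and
Lazrak \cite{EL} define equilibrium strategies $c=\sigma(t,k)$ by letting each
of them control consumption during a vanishingly short time. For stationary
problems they look for strategies which do not depend on $t$, while remarking
that others may exist \cite[\S 3.3]{EL}. For the saving problem they obtain
strategies which are linear in wealth, provided that a fixed-point equation
can be solved (their Assumption A). Such a strategy keeps wealth constant at
the knife-edge interest rate
\[
r^{\ast}=\left(  \int_{0}^{\infty}h(t)\,dt\right)  ^{-1}.
\]
One would like to remove Assumption A, or at least to show that nothing is
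lost, as far as existence is concerned, by restricting attention to stationary
strategies.

Neither improvement is possible. Take $\gamma>1$ and the generalized
hyperbolic discount function of Loewenstein and Prelec \cite{LP}:
\begin{equation}
h(t)=(1+\alpha t)^{-\beta/\alpha},\quad\beta>\alpha>0,\label{hyp}
\end{equation}
so that $r^{\ast}=\beta-\alpha$. We show that, for all $r$ in an interval just
below $r^{\ast}$, \emph{the problem has no stationary $C^{1}$ equilibrium,
linear or not, and yet it has an analytic equilibrium which is periodic in
time.} This equilibrium is defined at all dates and all wealth levels, and
consumption cycles along each of its trajectories.

In section \ref{sec:def}, we recall the definition of equilibrium and derive
an Euler equation with a positive kernel. In section \ref{sec:cyc}, we
construct the cycles. The construction applies to non-degenerate mixtures of
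exponentials satisfying moment conditions, and to logarithmic utility as well.
It also shows that a stationary linear equilibrium is never isolated, and that
from any given initial wealth it is Pareto dominated by a cyclical one. In
section \ref{sec:hyp}, we assume a power tail and $\gamma>1$. We prove a lower
bound on fluctuations, valid for all $C^{1}$ equilibria and all $0<r<r^{\ast}$,
and we rule out stationary equilibria just below $r^{\ast}$. We conclude in
section \ref{sec:con}.

Linear equilibria go back to Phelps and Pollak \cite{PP}; see Barro \cite{B}
and Luttmer and Mariotti \cite{LM} for general discount functions. Other
stationary equilibria are known. Krusell and Smith \cite{KS} find step
functions in discrete time, and Ekeland and Lazrak \cite{EL2} find smooth ones
near a steady state of the Ramsey model, when $h$ is a mixture of two
exponentials. A stationary $C^{1}$ strategy makes wealth monotone in time, so
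it cannot produce periodic wealth. It is also known that history-dependent
strategies can sustain additional saving: see Bernheim, Ray and Yeltekin
\cite{BRY}. Our strategies depend only on the date and on current wealth.

The closest non-existence result is that of Chen, Li and Wang \cite{CLW}. For
every integrable discount function whose discount rate tends to zero, they
give a two-dimensional linear-quadratic problem without a stationary linear
equilibrium. As here, the cause is the heavy tail of $h$, but non-linear and
time-dependent strategies are outside their analysis. With quasi-hyperbolic
discounting in discrete time, Chatterjee and Eyigungor \cite{CE} show that a
positive lower bound on wealth can rule out continuous stationary equilibria,
and Cao and Werning \cite{CW} construct stationary equilibria which may be
discontinuous. L\"{u}, Ma and Wang \cite{LMW} give a finite-horizon problem
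without a continuous equilibrium. Finally, in discrete time with finitely many
states and actions, it is known that pure equilibria may have to depend on the
date; see Ja\'{s}kiewicz and Nowak \cite{JN}. We know of no earlier concave
problem in which differentiable equilibria exist and are all non-stationary.

\section{Equilibrium strategies: definition and Euler equation\label{sec:def}}

The following assumption is in force throughout.

\medskip\textbf{Assumption M:} \textit{$h(t)=\int e^{-bt}\pi(db)$, where $\pi$
is a probability on $(0,\infty)$ which is not a point mass, and
$\int(b^{-1}+b^{2})\,\pi(db)<\infty$. If $\gamma=1$, we also require
$\int_{0}^{\infty}th(t)\,dt<\infty$.}\medskip

It covers non-degenerate finite mixtures of exponentials. It also covers
(\ref{hyp}), where $\pi$ is a gamma distribution (one needs $\beta>2\alpha$ if
$\gamma=1$). We write $\beta=-h^{\prime}(0)$, which agrees with (\ref{hyp}).
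By Jensen's inequality, $0<r^{\ast}<\beta$.

A \emph{strategy} is a $C^{1}$ map $\sigma:[0,\infty)\times(0,\infty
)\rightarrow(0,\infty)$ with two properties. From every $(t,k)$, the solution
of $\dot{k}=rk-\sigma(s,k)$ remains positive for all $s\geq t$; and, with
$c(s)=\sigma(s,k(s))$, the integral
\[
V(t,k)=\int_{t}^{\infty}h(s-t)u(c(s))\,ds
\]
converges absolutely. The strategy is \emph{stationary} if it does not depend
on $t$.

Along a trajectory, let $R>0$ solve the linearized equation
$\dot{R}=(r-\sigma_{k})R$, where $\sigma_{k}=\partial\sigma/\partial k$. An
additional unit of wealth at time $t$ is worth
\begin{equation}
I(t,k)=\int_{t}^{\infty}h(s-t)\,u^{\prime}(c(s))\,\sigma_{k}(s,k(s))\,
\frac{R(s)}{R(t)}\,ds.\label{I}
\end{equation}
In \cite{EL}, the first-order gain from consuming $c$ instead of $\sigma(t,k)$
for a short time is $u(c)-u(\sigma)+I\cdot(\sigma-c)$, and it is required to
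be largest at $c=\sigma$. Since $u$ is concave, their Definition 1 reads as
follows.

\begin{definition}
\label{def}A strategy $\sigma$ is an \textbf{equilibrium} if, for every
$(t,k)$, the integral (\ref{I}) converges absolutely and
$u^{\prime}(\sigma(t,k))=I(t,k)$.
\end{definition}

For a kernel $K$ on $[0,\infty)$, we denote its Laplace transform by
$\hat{K}$, and we set:
\[
(K\star x)(t)=\int_{0}^{\infty}K(s)x(t+s)\,ds.
\]
Then $K\star(L\star x)=(K\ast L)\star x$, where $\ast$ is the usual
convolution. Suppose that $K>0$ is $C^{1}$ with $|K^{\prime}|\leq CK$, that
$x$ is continuous, and that $K\star|x|$ is finite at one date. Then
$K\star|x|$ is locally bounded, and dominated convergence gives:
\begin{equation}
\frac{d}{dt}(K\star x)=-K(0)x-K^{\prime}\star x.\label{diff}
\end{equation}
This applies to $h$, which is log-convex, so that $0<-h^{\prime}\leq\beta h$.
It also applies to the kernel $N$ of the next lemma, which is proved in
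Appendix \ref{app:ker}.

\begin{lemma}
\label{ker}There is a measure $\nu$ on $(0,\infty)$, of mass $\beta-r^{\ast}$,
such that $N(t)=\int e^{-bt}\nu(db)$ and $n=-N^{\prime}$ satisfy:
\begin{equation}
\frac{1}{\hat{h}(z)}=z+r^{\ast}+z\hat{N}(z),\qquad h^{\prime}+\beta h=n\ast
h.\label{res}
\end{equation}
The function $n$ is positive, bounded and decreasing, with
$\int n=\beta-r^{\ast}$. For some constant $C$, we have $n\leq Ch$ and
$n\leq CN$.
\end{lemma}

Along a trajectory, define the propensity to consume $\lambda$ and the
\emph{implied discount rate} $m$ by:
\[
\lambda=\frac{c}{k},\qquad m=r-\gamma\frac{\dot{c}}{c}.
\]
With a constant discount rate $\rho$, the Euler equation is $m=\rho$. Its
replacement is the following relative of the generalized Euler equation of
Harris and Laibson \cite{HL}.

\begin{proposition}
\label{euler}Along any trajectory of an equilibrium, $y=u^{\prime}(c)R>0$
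satisfies $y=h\star(\sigma_{k}y)$ and
\begin{equation}
(\beta-m)\,y=n\star y.\tag{E}\label{E}
\end{equation}
In particular $m<\beta$, and $\lambda\leq\beta$ if $r<\beta$.
\end{proposition}

\begin{proof}
Set $q=\sigma_{k}y$. Definition \ref{def} says that $y=h\star q$, so
$\dot{y}=-q-h^{\prime}\star q$. Differentiating $y=u^{\prime}(c)R$ gives
$\dot{y}=my-q$. By (\ref{res}), $my=-h^{\prime}\star q=\beta y-n\star y$;
Fubini's theorem applies because $n\ast h\leq\beta h$. Since $y>0$, we get
$m<\beta$. If $r<\beta$, this implies $c(t+s)\geq c(t)e^{-(\beta-r)s}$. As
wealth remains positive,
\begin{equation}
k(t)\geq\int_{0}^{\infty}e^{-rs}c(t+s)\,ds,\label{budget}
\end{equation}
and the right-hand side is at least $c(t)/\beta$.
\end{proof}

\section{Existence of cyclical equilibria\label{sec:cyc}}

Consider first a stationary linear strategy $\sigma=\lambda k$, under which
wealth grows at the rate $g=r-\lambda$. As in \cite[\S 4.2]{EL}, it is an
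equilibrium if and only if:
\begin{equation}
\lambda\int_{0}^{\infty}e^{-(\gamma-1)gt}h(t)\,dt=1.\label{lin}
\end{equation}
If $r<r^{\ast}$, this forces $g<0$, and wealth is run down to zero.

\begin{definition}
A strategy is \textbf{cyclical with growth rate }$g$ if it has the form
\[
\sigma(t,k)=k\,\Lambda(\ln k-wt),
\]
where $w$ is a constant and $\Lambda$ is positive, periodic and real analytic,
and if $e^{-gt}k(t)$ and $e^{-gt}c(t)$ are periodic and non-constant along
every trajectory.
\end{definition}

\begin{theorem}
\label{cyc}Let $\gamma\geq1$ and let Assumption M hold.

\begin{enumerate}
\item[(a)] There is $r_{0}\in(0,r^{\ast})$ such that, for every
$r\in(r_{0},r^{\ast})$, there is a cyclical equilibrium with growth rate $0$.
It is periodic in $t$ and is not stationary.

\item[(b)] Let $r>0$ and $k_{0}>0$, and suppose that $\sigma=\lambda k$ is an
equilibrium, with $\lambda$ constant. Then there are cyclical equilibria, with
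$\sup|\Lambda-\lambda|$ arbitrarily small and with growth rate $g>r-\lambda$,
such that, starting from wealth $k_{0}$ at time $0$, every decision-maker
$t\geq0$ gets a strictly higher value than in the linear equilibrium.
\end{enumerate}

\noindent All these equilibria also satisfy $\partial V/\partial k=u^{\prime
}(\sigma)$, so that $V$ solves the integrated equilibrium equation (IE) of
\cite{EL}.
\end{theorem}

The proof is given in Appendix \ref{app:cyc}. The problem has two symmetries,
the translation of time and the rescaling of wealth, and stationary linear
strategies are invariant under both. We require invariance under only one
combination of the two, which leaves the speed $w$ free. We show that there is
exactly one speed at which the linearized equation has an oscillating
solution, and that a Hopf bifurcation occurs there. Since $w$ belongs to the
strategy and not to the data, no parameter of the model has to be tuned in
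part (b).

Part (a) shows that wealth can be maintained for ever at interest rates below
$r^{\ast}$. This contrasts with \cite{CW}, where a threshold of this kind
decides between saving and dissaving for stationary equilibria in discrete
time. Part (a) also bears on the question of observational equivalence raised
at the end of \cite{EL}. With a constant discount rate and a constant interest
rate, marginal utility is exponential in time along an interior optimal path,
so consumption is monotone for every strictly concave utility. A single
trajectory from part (a) therefore rejects exponential discounting, even when
$u(c)=\ln c$.

In part (b), the cycle is timed so that it starts near the trough of detrended
wealth. The first decision-makers save more, and they are more than repaid by
the saving of their successors.

As an example, take $u(c)=\ln c$, and let $h$ be a mixture of $e^{-\rho_{1}t}$
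and $e^{-\rho_{2}t}$. Then $\hat{N}(z)=(\beta-r^{\ast})/(z+b)$ with
$br^{\ast}=\rho_{1}\rho_{2}$. Equation (\ref{hopf}) below shows that the
angular frequency of small cycles tends to $\sqrt{\rho_{1}\rho_{2}}$, whatever
the weights of the mixture.

\section{Non-stationarity under hyperbolic discounting\label{sec:hyp}}

We now take $\gamma>1$, and we assume that $h$ has a power tail, in the
following sense.

\medskip\textbf{Assumption T:} \textit{There are constants $C$ and $p$ such
that $h(t/j)\leq Cj^{p}h(t)$ for all $t\geq0$ and $j\geq1$.}\medskip

The function (\ref{hyp}) satisfies it with $C=1$ and $p=\beta/\alpha$. Taking
$j=t$ shows that $h(t)\geq h(1)t^{-p}/C$ for $t\geq1$. Note that the problem
with commitment remains well posed for every $r>0$: the optimal consumption is
proportional to $(h(t)e^{rt})^{1/\gamma}$, and its utility is finite.

\subsection{A lower bound on fluctuations}

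\begin{theorem}
\label{low}Let $\gamma>1$ and $0<r<r^{\ast}$, and let Assumptions M and T
hold. Along every trajectory of every equilibrium:
\begin{equation}
\liminf_{t\rightarrow\infty}\frac{\dot{c}}{c}\leq-\frac{r^{\ast}-r}{\gamma
}<0\leq\limsup_{t\rightarrow\infty}\frac{\dot{c}}{c}.\label{osc}
\end{equation}
Moreover, along every such trajectory, $\sigma_{k}>\sigma/k$ at arbitrarily
late dates. In particular, no equilibrium is linear or concave in $k$.
\end{theorem}

The proof is given in Appendix \ref{app:low}. Below $r^{\ast}$, impatience
forces consumption to fall, again and again, at a definite rate. A sustained
exponential fall would have utility $-\infty$, because distant dates carry too
much weight. So the fall must also be interrupted again and again.

A positive continuous solution $\lambda(t)$ of the fixed-point equation in
Assumption A of \cite{EL} is $C^{1}$, by (\ref{diff}), and gives the
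equilibrium $\lambda(t)k$. Under the hypotheses of Theorem \ref{low}, there is
therefore no such solution.\footnote{For $h(t)=e^{-\rho t}(1+\alpha
t)^{-\beta/\alpha}$, the existence of a constant solution is asserted in
\cite[\S 4.2.4]{EL}. The argument uses the divergence of
$\int(1+\alpha t)^{-\beta/\alpha}dt$, and so needs $\beta\leq\alpha$. If
$\gamma>1$ and $r+\rho/(\gamma-1)<\beta-\alpha$, the left-hand side of
(\ref{lin}) is less than $1$ whenever it is finite.}

\subsection{Non-existence of stationary equilibria}

Theorem \ref{low} leaves room for a stationary strategy under which wealth
falls in bursts, separated by longer and longer pauses. The next result, which
is proved in Appendix \ref{app:sta}, excludes this near $r^{\ast}$. It covers
equation (IE) as well as Definition \ref{def}, so it does not depend on
whether one may differentiate $V$ under the integral sign.

\begin{theorem}
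\label{sta}Let $\gamma>1$ and let Assumptions M and T hold. There is
$r_{1}\in(0,r^{\ast})$ such that, for $r\in(r_{1},r^{\ast})$, no stationary
strategy is an equilibrium, and no stationary strategy satisfies
$V^{\prime}(k)=u^{\prime}(\sigma(k))$ for all $k>0$.
\end{theorem}

Theorems \ref{cyc} and \ref{sta} together give the example announced in the
introduction.

\begin{corollary}
Let $\gamma>1$ and let $h$ be given by (\ref{hyp}). For every $r$ with
$\max(r_{0},r_{1})<r<\beta-\alpha$, problem (\ref{obj}), (\ref{dyn}) has an
analytic time-periodic equilibrium, and it has no stationary $C^{1}$
equilibrium.
\end{corollary}

\section{Conclusion\label{sec:con}}

An existence theory for differentiable equilibria over an infinite horizon
cannot be confined to stationary strategies, even with one good, a linear
technology and analytic data. Where a stationary linear equilibrium does
exist, under Assumption M and for $\gamma\geq1$, neither smoothness nor the
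Pareto criterion selects it among strategies $\sigma(t,k)$.

Several questions remain. Theorem \ref{low} holds for all $0<r<r^{\ast}$, but
Theorems \ref{cyc}(a) and \ref{sta} are proved only near $r^{\ast}$. We do not
know whether, for (\ref{hyp}), the cycles persist down to $r=0$, or whether
there is a second threshold below which no differentiable equilibrium exists.
We make no claim about discontinuous strategies, nor about the stability of
the cycles under any process of learning or selection.

\appendix

\section{Proof of Lemma \ref{ker}\label{app:ker}}

A \emph{Stieltjes function} is a function on $\mathbb{C}\setminus(-\infty,0]$
of the form
\[
S(z)=a+\int_{[0,\infty)}\frac{\mu(db)}{z+b},\qquad a\geq0,\quad\mu\geq
0,\quad\int\frac{\mu(db)}{1+b}<\infty.
\]
We use the following classical fact \cite[Theorems 6.2 and 7.3]{SSV}: \emph{if
$S$ is a non-zero Stieltjes function, then so is $1/(zS(z))$.}

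Apply it to $\hat{h}(z)=\int\pi(db)/(z+b)$. Since $z\hat{h}(z)\rightarrow1$ as
$z\rightarrow\infty$, the constant term of $1/(z\hat{h})$ is $1$. Since
$1/\hat{h}(0+)=r^{\ast}$, its measure has an atom of mass $r^{\ast}$ at $0$.
Calling $\nu$ the rest of that measure, we get the first formula in
(\ref{res}). As $z\rightarrow\infty$,
\[
\frac{1}{\hat{h}(z)}-z=\frac{\int b(z+b)^{-1}\pi(db)}{\int(z+b)^{-1}\pi
(db)}\rightarrow\beta,
\]
so $\nu$ has mass $\beta-r^{\ast}$. Hence $z\hat{N}=\beta-r^{\ast}-\hat{n}$
and $z\hat{h}-1+\beta\hat{h}=\hat{n}\hat{h}$, which is the second formula.

Dividing that formula by $t$ and letting $t\rightarrow0$ gives
$n(0)=h^{\prime\prime}(0)-\beta^{2}<\infty$. As $n$ decreases,
$n(t)\int_{0}^{t}h\leq(n\ast h)(t)\leq\beta h(t)$. These two facts give
$n\leq Ch$. Finally $N$ is log-convex, so $n/N\leq n(0)/N(0)$. Q.E.D.

\section{Proof of Theorem \ref{cyc}\label{app:cyc}}

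Set $g_{0}=0$ in part (a) and $g_{0}=r-\lambda$ in part (b). For $g\geq g_{0}$,
define:
\[
h_{g}(t)=e^{-(\gamma-1)gt}h(t),\qquad\ell_{g}=\left(  \int_{0}^{\infty}
h_{g}\right)  ^{-1},\qquad\bar{\ell}=\ell_{g_{0}}.
\]
Then $\bar{\ell}=r^{\ast}$ in part (a), and $\bar{\ell}=\lambda$ in part (b),
by (\ref{lin}). Each $h_{g}$ is integrable and its mixing measure is a
translate of $\pi$, so it satisfies Assumption M. The map $g\mapsto\ell_{g}$
is continuous and non-decreasing.

\subsection{Reduction to a periodic equation}

Let $r=g+\ell$ and $v>0$. Let $x>0$ be an analytic, periodic and non-constant
function, and set $\xi=\ell x-\dot{x}$. Assume that $\xi>0$ and
$vx-\dot{x}>0$. Then $\phi(\tau)=\ln x(\tau)-v\tau$ is an analytic
diffeomorphism of the real line, and $\Lambda=(\xi/x)\circ\phi^{-1}$ is
analytic, periodic and non-constant. Set:
\[
\sigma(t,k)=k\,\Lambda(\ln k-(g+v)t).
\]
The trajectories of $\sigma$ are the curves
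\[
k_{a}(t)=e^{gt+va}x(t-a),\qquad c_{a}(t)=e^{gt+va}\xi(t-a),\qquad
a\in\mathbb{R}.
\]
Indeed, they solve (\ref{dyn}), and $\ln k_{a}(t)-(g+v)t=\phi(t-a)$, so that
$c_{a}=\sigma(t,k_{a})$ and exactly one of them goes through each point. Their
utility is finite. Thus $\sigma$ is cyclical with growth rate $g$. If $g=0$,
it is periodic in $t$ and not stationary.

We may take $R=\partial k_{a}/\partial a$, and then $\sigma_{k}R=\partial
c_{a}/\partial a$. The integrand in (\ref{I}) is bounded by a multiple of
$h_{g}(s-t)$, locally uniformly in $a$. Hence (\ref{I}) converges absolutely
and equals $\partial V/\partial k$. After cancelling the exponentials, the
equilibrium condition becomes:
\begin{equation}
G:=\xi^{-\gamma}(vx-\dot{x})-h_{g}\star\left[  \xi^{-\gamma}(v\xi-\dot{\xi
})\right]  =0.\label{G}
\end{equation}

\subsection{The linearized equation}

For $x=1$ we have $G=v\ell^{-\gamma}(1-\ell/\ell_{g})$, which vanishes when
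$\ell=\ell_{g}$. We linearize at $x=1$, $g=g_{0}$, $\ell=\bar{\ell}$. In the
rest of this appendix, $\hat{h}$, $N$ and $\nu$ refer to $h_{g_{0}}$, so that:
\begin{equation}
1/\hat{h}(z)=\bar{\ell}+z+z\hat{N}(z).\label{res0}
\end{equation}
A perturbation $e^{-zt}$ of $x$, with $z\neq0$ imaginary, changes $\xi$ by
$(\bar{\ell}+z)e^{-zt}$. It changes $G$ by $\bar{\ell}^{-\gamma}P(z)e^{-zt}$,
where:
\begin{align}
P(z) &  =v+z-\gamma v(1+z/\bar{\ell})-\hat{h}(z)(\bar{\ell}+z)\left(
z-(\gamma-1)v\right)  \nonumber\\
&  =\left(  z-(\gamma-1)v\right)  z\hat{N}\hat{h}-\gamma vz/\bar{\ell
}\label{P1}\\
&  =vz\hat{N}\hat{h}\,\left[  1+z/v-E(z)\right]  ,\qquad E(z):=\gamma\left(
1+\frac{z}{\bar{\ell}}\right)  \left(  1+\frac{1}{\hat{N}(z)}\right)
.\label{P2}
\end{align}
Both steps use (\ref{res0}). Since $\hat{N}(z)$ and $\hat{h}(z)$ have positive
real parts, for $\omega>0$ we have $P(\pm i\omega)=0$ if and only if:
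\begin{equation}
\operatorname{Re}E(i\omega)=1,\qquad\operatorname{Im}E(i\omega)=\omega
/v.\label{hopf}
\end{equation}

\begin{lemma}
\label{root}The first equation in (\ref{hopf}) has exactly one root
$\omega_{0}>0$, and it is simple. The second one then gives a value
$v_{0}\in(0,\bar{\ell})$.
\end{lemma}

\begin{proof}
As $1/(z\hat{N})$ is a Stieltjes function, we can write:
\[
\frac{1}{\hat{N}(z)}=a_{0}+a_{1}z+\int_{(0,\infty)}\frac{z}{z+b}\,\mu(db),
\]
with $a_{0}\geq0$, $a_{1}=1/N(0)>0$ and $\int\mu(db)/(1+b)<\infty$. Since
$z\hat{N}(z)\rightarrow0$ as $z\downarrow0$, either $a_{0}>0$ or
$\int_{0}^{1}\mu(db)/b=\infty$. Set
$F(\omega)=(\bar{\ell}^{2}+\omega^{2})(\operatorname{Re}E(i\omega
)-1)/(\gamma\omega^{2})$. Then:
\[
F(\omega)=\left(  1-\frac{1}{\gamma}+a_{0}\right)  \left(  1+\frac{\bar{\ell
}^{2}}{\omega^{2}}\right)  +\int\left(  1-\frac{b}{\bar{\ell}}\right)
\frac{\bar{\ell}^{2}+\omega^{2}}{b^{2}+\omega^{2}}\,\mu(db)-\frac{a_{1}}
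{\bar{\ell}}(\bar{\ell}^{2}+\omega^{2}).
\]
The derivative of the integrand with respect to $\omega^{2}$ is
\[
-\frac{(b-\bar{\ell})^{2}(b+\bar{\ell})}{\bar{\ell}\,(b^{2}+\omega^{2})^{2}
}\leq0.
\]
So $F^{\prime}<0$ and $F(\infty)=-\infty$. As $\omega\downarrow0$, the
integral increases to $\bar{\ell}^{2}\int(1-b/\bar{\ell})b^{-2}\mu(db)$, which
is $+\infty$ if $a_{0}=0$. If $a_{0}>0$, the first term tends to $+\infty$. In
both cases $F(0+)=+\infty$, which proves the first claim.

At $z=i\omega$, the number $1+1/\hat{N}$ has real part at least $1$ and
positive imaginary part. Hence $\operatorname{Im}E(i\omega)>\gamma\omega
/\bar{\ell}$, and $0<v_{0}<\bar{\ell}/\gamma$.
\end{proof}

\subsection{Bifurcation}

We follow the implicit function approach to Hopf bifurcation of Crandall and
Rabinowitz \cite{CR}. Write $x$ as a $2\pi$-periodic function of
$\theta=\omega t$. For $l=0,1,2$, let $A^{l}$ be the Banach algebra of real
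functions $\sum x_{j}e^{ij\theta}$ with
$\sum(1+|j|)^{l}e^{|j|}|x_{j}|<\infty$. Its elements are analytic.

Near $(x,\ell,v,\omega)=(1,\bar{\ell},v_{0},\omega_{0})$, with $x\in A^{2}$,
the expressions $\xi^{-\gamma}(vx-\dot{x})$ and $\xi^{-\gamma}(v\xi-\dot{\xi})$
define smooth maps into $A^{1}$ and $A^{0}$ respectively. The operator
$h_{g}\star$ multiplies the $j$-th coefficient by
$\hat{h}((\gamma-1)(g-g_{0})-ij\omega)$. For $j=0$ this is $1/\ell_{g}$. For
$j\neq0$ we use the bounds $|\hat{h}^{(l)}(z)|\leq l!\,|z|^{-l-1}$, valid for
$\operatorname{Re}z\geq0$, $z\neq0$. They show that $h_{g}\star$ maps $A^{0}$
into $A^{1}$, and that this operator and its derivative in $\omega$ are norm
continuous in $(\omega,g)$, for $g\geq g_{0}$.

Now substitute
\[
x=1+\varepsilon(\cos\theta+\zeta),\qquad\ell=\ell_{g}+\varepsilon\vartheta,
\]
where $\zeta\in A^{2}$ contains only harmonics $|j|\geq2$, and $\vartheta$ is
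real. Since $G=0$ at $\varepsilon=0$, the integral form of Taylor's formula
shows that $\mathcal{G}=G/\varepsilon\in A^{1}$ extends continuously to
$\varepsilon=0$, together with its derivative in $(\zeta,\vartheta,v,\omega)$.
At $\varepsilon=0$ and $g=g_{0}$:
\[
\bar{\ell}^{\gamma}\mathcal{G}=-\frac{v\vartheta}{\bar{\ell}}
+\operatorname{Re}\left(  P(-i\omega)e^{i\theta}\right)  +\sum_{|j|\geq
2}P(-ij\omega)\zeta_{j}e^{ij\theta}.
\]
This vanishes at $(\zeta,\vartheta,v,\omega)=(0,0,v_{0},\omega_{0})$. Its
derivative there splits into three invertible blocks:

\begin{itemize}
\item $\vartheta$ is sent onto the constants.

\item $(v,\omega)$ is sent onto the first harmonics. Indeed, the real part of
the bracket in (\ref{P2}) depends only on $\omega$ and has a simple zero, and
its imaginary part has a non-zero derivative in $v$.

\item $\zeta$ is sent onto the higher harmonics in $A^{1}$. Indeed,
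$P(-ij\omega_{0})\neq0$ for $|j|\geq2$ by Lemma \ref{root}. The first term of
(\ref{P1}) is bounded as $|z|\rightarrow\infty$, so $|P(-ij\omega_{0})|/|j|$
has a positive limit.
\end{itemize}

By the implicit function theorem with continuous parameters, (\ref{G}) has
solutions $(\zeta,\vartheta,v,\omega)$ which depend continuously on
$(\varepsilon,g)$, for $\varepsilon$ and $g-g_{0}\geq0$ small, and which equal
$(0,0,v_{0},\omega_{0})$ at $(0,g_{0})$. The inequalities $x>0$, $\xi>0$,
$vx-\dot{x}>0$ and $0<v<\ell$ hold by continuity. For $\varepsilon>0$, we
obtain a cyclical equilibrium for the interest rate $g+\ell(\varepsilon,g)$.

\subsection{Direction of the bifurcation}

Let $\langle\cdot\rangle$ denote the mean over a period. Average (\ref{G}),
using $\langle\xi^{-\gamma}\dot{\xi}\rangle=0$ and
$vx-\dot{x}=(v/\ell)\xi-(1-v/\ell)\dot{x}$. We get:
\[
v\left(  \frac{1}{\ell}-\frac{1}{\ell_{g}}\right)  \langle\xi^{1-\gamma
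}\rangle=\left(  1-\frac{v}{\ell}\right)  \langle\xi^{-\gamma}\dot{x}\rangle.
\]
Since $\langle(\ell x)^{-\gamma}\dot{x}\rangle=0$ and $\dot{x}=\ell x-\xi$ is
not identically zero,
\[
\langle\xi^{-\gamma}\dot{x}\rangle=\left\langle \left(  \xi^{-\gamma}-(\ell
x)^{-\gamma}\right)  (\ell x-\xi)\right\rangle >0.
\]
Hence $\ell(\varepsilon,g)<\ell_{g}$ for $\varepsilon>0$.

In part (a), take $g=0$. The interest rate $\ell(\varepsilon,0)$ is continuous
in $\varepsilon$, equal to $r^{\ast}$ at $\varepsilon=0$, and smaller for
$\varepsilon>0$. Its values cover an interval $(r_{0},r^{\ast})$, which proves
(a).

In part (b), $r=g_{0}+\bar{\ell}$ is given. For small $\varepsilon>0$, the
quantity
\[
g+\ell(\varepsilon,g)-r=(g-g_{0})+(\ell_{g}-\bar{\ell})+\varepsilon
\vartheta(\varepsilon,g)
\]
is negative at $g=g_{0}$ and positive at $g=g_{0}+\varepsilon$. So it vanishes
at some $g$ in between, and $0<g-g_{0}\leq\varepsilon|\vartheta
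|=o(\varepsilon)$. This gives a cyclical equilibrium for the rate $r$, with
$\ell=\bar{\ell}+o(\varepsilon)$ and $\Lambda\rightarrow\lambda$ uniformly.

\subsection{Welfare}

By scale invariance, translating the argument of $\Lambda$ gives another
equilibrium. We choose the translate for which the trajectory from $(0,k_{0})$
has consumption:
\[
c(t)=k_{0}e^{gt}\,\frac{\xi(t+\pi/\omega)}{x(\pi/\omega)}.
\]
In the linear equilibrium, consumption is $c_{0}(t)=k_{0}\bar{\ell}e^{g_{0}t}$.
Since $g>g_{0}$ and $x(\pi/\omega)=1-\varepsilon+o(\varepsilon)$, we have,
uniformly in $t\geq0$:
\[
\frac{c(t)}{c_{0}(t)}\geq1+\varepsilon\chi(t)+o(\varepsilon),\qquad
\chi(t)=1-\operatorname{Re}\left[  (1-i\omega/\bar{\ell})e^{i\omega t}\right]
.
\]
Hence $u(c)-u(c_{0})\geq\varepsilon c_{0}^{1-\gamma}(\chi+o(1))$. With
$z=-i\omega$, the gain of the decision-maker at time $t$ is therefore at least:
\[
\varepsilon c_{0}(t)^{1-\gamma}\left[  (h_{g_{0}}\star\chi)(t)+o(1)\right]
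\geq\frac{\varepsilon c_{0}(t)^{1-\gamma}}{\bar{\ell}}\left[  1-|(\bar{\ell
}+z)\hat{h}(z)|+o(1)\right]  .
\]
The number $z\hat{N}(z)=\int z(z+b)^{-1}\nu(db)$ has positive real part, and
its imaginary part has the same sign as that of $z$. So
$|\bar{\ell}+z+z\hat{N}|>|\bar{\ell}+z|$, and (\ref{res0}) gives
$|(\bar{\ell}+z)\hat{h}(z)|<1$. As $\omega\rightarrow\omega_{0}$, the last
bracket has a positive limit, uniformly in $t$. For small $\varepsilon$, every
decision-maker gains. Q.E.D.

\section{Proof of Theorem \ref{low}\label{app:low}}

The tail of $h$ enters through the following elementary form of Kesten's bound
for heavy-tailed densities (see \cite{FKZ}).

\begin{lemma}
\label{tail}Under Assumption T, we have $h\ast h\leq Ch$. Moreover, let
$0\leq K\leq Ch$ with $\int K<1$, and let $x\geq0$ be continuous with
$h\star x<\infty$. If $x\leq K\star x$ on $[t_{0},\infty)$, then $x=0$ there.
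\end{lemma}

\begin{proof}
If $j$ non-negative numbers add up to $t$, one of them is at least $t/j$. This
gives $(h\ast h)(t)\leq2h(t/2)\int h\leq Ch(t)$. With $\theta=\int K$, it also
gives:
\[
K^{\ast j}(t)\leq j\theta^{j-1}\sup_{s\geq t/j}K(s)\leq Cj^{p+1}\theta
^{j-1}h(t).
\]
So $x\leq K^{\ast j}\star x\leq Cj^{p+1}\theta^{j-1}\,h\star x$, which tends
to $0$ as $j\rightarrow\infty$.
\end{proof}

\medskip Take $y$ as in Proposition \ref{euler}. We have
$h\star y\leq(h\ast h)\star|\sigma_{k}y|<\infty$. If the first inequality in
(\ref{osc}) fails, there is $m_{0}<r^{\ast}$ such that $m\leq m_{0}$ at all
late dates. By (\ref{E}), $y\leq K\star y$ at those dates, with
$K=n/(\beta-m_{0})$. Since $\int K<1$ and $y>0$, this contradicts Lemma
\ref{tail}. If the last inequality in (\ref{osc}) fails, $|u(c)|$ grows
exponentially, and $V=-\infty$ by Assumption T.

Suppose now that $\sigma_{k}\leq\lambda$ for $t\geq t_{0}$. Then $Z=R/k$ is
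non-decreasing for $t\geq t_{0}$, because $\dot{Z}/Z=\lambda-\sigma_{k}$. Set
$x=\lambda y=Zc^{1-\gamma}$. By Proposition \ref{euler}, $x\leq\beta y$, so
that $h\star x<\infty$, and $y\leq h\star x$ for $t\geq t_{0}$. By the
convexity of $c\mapsto c^{1-\gamma}$:
\[
\gamma c(t)^{1-\gamma}\leq c(t+s)^{1-\gamma}+(\gamma-1)c(t)^{-\gamma}c(t+s).
\]
Integrate against $e_{r}(s)=re^{-rs}$, use (\ref{budget}), and multiply by
$Z(t)\leq Z(t+s)$. For $t\geq t_{0}$ we get:
\[
\gamma x\leq e_{r}\star x+(\gamma-1)ry\leq\left(  e_{r}+(\gamma-1)rh\right)
\star x.
\]
The kernel $K=(e_{r}+(\gamma-1)rh)/\gamma$ is at most $Ch$, and its mass is
$(1+(\gamma-1)r/r^{\ast})/\gamma<1$. This contradicts Lemma \ref{tail} again.
Finally, a positive concave function of $k>0$ satisfies $\sigma_{k}\leq
\sigma/k$. Q.E.D.

\section{Proof of Theorem \ref{sta}\label{app:sta}}

\subsection{Preliminaries}

Let $r^{\ast}/2\leq r<r^{\ast}$. Suppose first that $\sigma$ is a stationary
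equilibrium. By Theorem \ref{low} it has no steady state, so any two wealth
levels lie on a common trajectory. Since $R$ is proportional to $\dot{k}$,
Definition \ref{def} gives $u^{\prime}(c)\dot{k}=h\star(u^{\prime}(c)\dot{c})$.
Integrating in time and using Fubini's theorem, we find
$V(k_{2})-V(k_{1})=\int_{k_{1}}^{k_{2}}u^{\prime}(\sigma)\,dk$. It is
therefore enough to prove the second assertion of the theorem.

So let $\sigma$ be a stationary strategy with $V^{\prime}=u^{\prime}(\sigma)$.
Along a trajectory, set:
\begin{align*}
W &  =-V(k)=h\star|u(c)|, & y &  =\dot{W}=u^{\prime}(c)(c-rk),\\
Q &  =\int_{0}^{\infty}n(s)\left(  W(t+s)-W(t)\right)  ds, & D &
=u(c)-y-u(rk).
\end{align*}
All four are functions of current wealth. We have $W>0$, and $D\geq0$ by
concavity. Trajectories are monotone, so $Q$ has the sign of $\sigma(k)-rk$.
By (\ref{diff}) and (\ref{res}):
\begin{equation}
y=u(c)+\beta W-n\star W=u(c)+r^{\ast}W-Q.\label{DE}
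\end{equation}
Consequently:
\begin{equation}
X:=Q-D=u(rk)-r^{\ast}V(k),\qquad\frac{dX}{dk}=ru^{\prime}(rk)-r^{\ast
}u^{\prime}(\sigma).\label{X}
\end{equation}

\subsection{Wealth decreases}

Suppose that $\sigma<rk$ on a maximal interval $(k_{1},k_{2})$. By (\ref{X}),
$X$ is negative and decreasing there. If $k_{2}$ is finite, it is a steady
state, so $X(k_{2})=0$. If $k_{2}=\infty$, then $X>u(rk)\rightarrow0$. Both
are impossible, so $\sigma\geq rk$ and $Q\geq0$ everywhere. At a steady state
$\bar{k}$ we would have $X=0$ and $dX/dk<0$, whereas
$X\geq-D\geq-C(k-\bar{k})^{2}$ nearby. Hence $\sigma>rk$ and $y>0$ everywhere.

By Tonelli's theorem $Q=N\star y$, so $\dot{Q}=-(\beta-r^{\ast})y+n\star y$.
Differentiating the definition of $y$ gives:
\begin{equation}
\dot{y}=my+u^{\prime}(c)\dot{c}.\label{ydot}
\end{equation}
With (\ref{DE}), this yields $\dot{Q}=(r^{\ast}-m)y$. Comparing the two
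expressions, we see that $y$ satisfies (\ref{E}). As in Proposition
\ref{euler}, it follows that $m<\beta$ and $r<\lambda\leq\beta$.

Fix a trajectory. It extends to all real $t$, with $k\rightarrow\infty$ as
$t\rightarrow-\infty$. Set $\delta=\lambda-r>0$ and $B=-u(rk)/r$. Then:
\begin{equation}
\dot{B}=(\gamma-1)\delta B,\qquad y=(r/\lambda)^{\gamma}\dot{B},\qquad
\dot{\delta}=\lambda\left(  \dot{c}/c+\delta\right)  .\label{B}
\end{equation}
The function $|u(c)|$ lies between two positive multiples of $B$, which is
increasing and tends to $0$ at $-\infty$. By dominated convergence, $W$ also
tends to $0$ at $-\infty$. Therefore:
\begin{equation}
B(t)-W(t)=\int_{-\infty}^{t}\left(  1-(r/\lambda)^{\gamma}\right)  \dot
{B}\,ds,\qquad(r/\beta)^{\gamma}B\leq W\leq B.\label{BW}
\end{equation}
With (\ref{B}) and Taylor's formula, this gives:
\begin{equation}
\delta W/C\leq y\leq C\delta W,\qquad D\leq C\delta^{2}W.\label{size}
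\end{equation}

\subsection{The effect of a fast decline}

Set $d=(\beta-r^{\ast})/4$.

\begin{lemma}
\label{burst}There is $\kappa\in(0,1/2]$, depending only on $h$ and $\gamma$,
such that $m(t_{0})\geq\beta-2d$ implies $W(t_{0})\leq(1-\kappa)B(t_{0})$.
\end{lemma}

\begin{proof}
Choose $\tau>0$ with $e^{\beta\tau}(2d+n(0)\tau)\leq3d$. Let $t\in\lbrack
t_{0}-\tau,t_{0}]$ be such that $m\geq r$ on $[t,t_{0}]$. On that interval
$\dot{c}\leq0$, so $\dot{y}\leq\beta y$ by (\ref{ydot}), and
$y\leq e^{\beta\tau}y(t)$. Since $n$ decreases, (\ref{E}) gives:
\[
(\beta-m(t))\,y(t)\leq(\beta-m(t_{0}))\,y(t_{0})+n(0)\int_{t}^{t_{0}}
y\,ds\leq3d\,y(t).
\]
So $m(t)\geq r^{\ast}+d>r$. By continuity, this holds on all of
$[t_{0}-\tau,t_{0}]$, and there $\dot{c}/c\leq-d/\gamma$.

By (\ref{B}), on this interval $\dot{\delta}\leq-r^{\ast}d/(4\gamma)$ whenever
$\delta\leq d/(2\gamma)$. But $\delta$ remains positive up to $t_{0}$. Hence:
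\[
\delta\geq\delta_{0}:=\min\left(  \frac{d}{2\gamma},\frac{r^{\ast}d\tau
}{8\gamma}\right)  \quad\text{on }[t_{0}-\tau,t_{0}-\tau/2].
\]
On that half-interval, $1-(r/\lambda)^{\gamma}\geq\delta_{0}/\beta$ and
$\dot{B}\geq(\gamma-1)\delta_{0}e^{-(\gamma-1)\beta\tau}B(t_{0})$. The result
follows from (\ref{BW}).
\end{proof}

\subsection{End of the proof}

Set $r_{1}=(1-\kappa)r^{\ast}$ and fix $r\in(r_{1},r^{\ast})$. Constants may
now depend on $r$. We show that $\eta=Q/W>0$ is bounded away from zero on
$[0,\infty)$.

Since $m<\beta$, (\ref{B}) gives $\dot{\delta}\geq-\beta^{2}$. So
$\delta(t+s)\geq\delta(t)/2$ for $0\leq s\leq\delta(t)/(2\beta^{2})$, and this
last number is at most $1/(2\beta)$. As $Q=N\star y$ and $W$ increases,
(\ref{size}) yields:
\begin{equation}
\delta^{2}\leq C\eta,\qquad D\leq CQ,\qquad|X|\leq C\eta W.\label{small}
\end{equation}

Consider a date at which $\eta\leq\eta_{0}$, where $\eta_{0}>0$ is a small
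constant. By (\ref{X}), $rB=r^{\ast}W-X\leq(r^{\ast}+C\eta_{0})W$. Since
$r>r_{1}$, this implies $W>(1-\kappa)B$ if $\eta_{0}$ is small enough. By
Lemma \ref{burst}, $\beta-m>2d$. Then (\ref{E}) and $n\leq CN$ give $y\leq CQ$.
By (\ref{size}), we obtain the improved bounds $\delta\leq C\eta$ and
$D\leq C\eta Q$. Taking $\eta_{0}$ smaller, we have at every such date:
\[
\frac{\eta}{2}\leq\frac{X}{W}\leq\eta,\qquad\frac{d}{dt}\frac{X}{W}=\frac
{y}{W}\left(  r^{\ast}-r\left(  \frac{\lambda}{r}\right)  ^{\gamma}-\frac
{X}{W}\right)  >0.
\]
The formula for the derivative comes from (\ref{X}), and its sign from
(\ref{small}) and $r<r^{\ast}$.

Let $t\geq0$ be a date with $\eta(t)<\eta_{0}$, and let $t^{\prime}$ be the
smallest date in $[0,t]$ such that $\eta\leq\eta_{0}$ on $[t^{\prime},t]$.
Either $t^{\prime}=0$ or $\eta(t^{\prime})=\eta_{0}$. Since $X/W$ increases on
$[t^{\prime},t]$, we get $\eta(t)\geq\eta(t^{\prime})/2$. Thus
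$\eta\geq\eta_{1}:=\min(\eta(0),\eta_{0})/2$ on $[0,\infty)$. By the
definition of $Q$, this means:
\[
W\leq\frac{n\star W}{\beta-r^{\ast}+\eta_{1}}\quad\text{on }[0,\infty).
\]
Now $\int n=\beta-r^{\ast}$, and $h\star W=(h\ast h)\star|u(c)|$ is finite.
Lemma \ref{tail} gives $W=0$, a contradiction. Q.E.D.

\begin{thebibliography}{99}

\bibitem{B}R. J. Barro, Ramsey meets Laibson in the neoclassical growth model,
\emph{Quarterly Journal of Economics} 114 (1999).

\bibitem{BRY}B. D. Bernheim, D. Ray and \c{S}. Yeltekin, Poverty and
self-control, \emph{Econometrica} 83 (2015).

\bibitem{CW}D. Cao and I. Werning, Saving and dissaving with hyperbolic
discounting, \emph{Econometrica} 86 (2018).

\bibitem{CE}S. Chatterjee and B. Eyigungor, Continuous Markov equilibria with
quasi-geometric discounting, \emph{Journal of Economic Theory} 163 (2016).

\bibitem{CLW}Y. Chen, Z. Li and H. Wang, Infinite-horizon time-inconsistent
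stochastic linear-quadratic optimal control problems, arXiv:2612.38251 (2026).

\bibitem{CR}M. G. Crandall and P. H. Rabinowitz, The Hopf bifurcation theorem
in infinite dimensions, \emph{Archive for Rational Mechanics and Analysis} 67
(1977).

\bibitem{EL}I. Ekeland and A. Lazrak, Being serious about non-commitment:
subgame perfect equilibrium in continuous time, arXiv:math/0604264 (2006).

\bibitem{EL2}I. Ekeland and A. Lazrak, Equilibrium policies when preferences
are time inconsistent, arXiv:0808.3790 (2008).

\bibitem{FKZ}S. Foss, D. Korshunov and S. Zachary, \emph{An Introduction to
Heavy-Tailed and Subexponential Distributions}, 2nd ed., Springer, 2013.

\bibitem{HL}C. Harris and D. Laibson, Dynamic choices of hyperbolic consumers,
\emph{Econometrica} 69 (2001).

\bibitem{JN}A. Ja\'{s}kiewicz and A. S. Nowak, Markov decision processes with
quasi-hyperbolic discounting, \emph{Finance and Stochastics} 25 (2021).

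\bibitem{KS}P. Krusell and A. A. Smith, Consumption-savings decisions with
quasi-geometric discounting, \emph{Econometrica} 71 (2003).

\bibitem{LP}G. Loewenstein and D. Prelec, Anomalies in intertemporal choice:
evidence and an interpretation, \emph{Quarterly Journal of Economics} 107
(1992).

\bibitem{LMW}Q. L\"{u}, B. Ma and H. Wang, Well-posedness of degenerate
equilibrium Hamilton--Jacobi--Bellman equations, arXiv:2612.35173 (2026).

\bibitem{LM}E. G. J. Luttmer and T. Mariotti, Subjective discounting in an
exchange economy, \emph{Journal of Political Economy} 111 (2003).

\bibitem{PP}E. S. Phelps and R. A. Pollak, On second-best national saving and
game-equilibrium growth, \emph{Review of Economic Studies} 35 (1968).

\bibitem{SSV}R. L. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein
Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.

\end{thebibliography}

\end{document}
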